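# The Price of a Fixed Order in Clustered Sampling: Tight Bounds across Cohort Sizes in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how much variance clustered sampling loses when clients are organized before the number of sampled clients is known. The algorithms of Fraboni et al. (2021) start from a sorted list or a similarity tree, neither of which depends on this number. We consider an arbitrary order of the clients, cut into equal parts, and compare it with the best clustered sampling of the same updates. If one order must serve cohorts of about $a$ and about $b\ge a$ clients, we prove that its worst-case loss is

$$\Theta\big(\min\{\sqrt{b/a},\ a^{4/3}\}\big).$$

The lower bound holds for every way of building the order, for random orders, and for approximately nested hierarchies. It is already polynomial for updates in the plane. With $n$ clients, every rule that ignores the cohort size can lose a factor $\Omega(n^{4/11})$. In contrast, a constant factor is achievable when each admissible cohort size divides the next, and on average when the size is known within a factor of two.

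## 1. Introduction

In federated learning (FL), the server aggregates the updates of a cohort of $m$ sampled clients (McMahan et al., 2017). Multinomial (MD) sampling draws them independently from one distribution. Clustered sampling (Fraboni et al., 2021) uses $m$ different distributions, remains unbiased, and never has larger variance. Its gain depends on how well each distribution groups clients with similar updates.

Fraboni et al. build these distributions in two stages. They first organize the clients, by sorting them by sample size or by computing a hierarchical clustering of their updates. They then cut this structure into $m$ distributions. Only the second stage uses $m$. This is convenient, since cohort sizes vary with device availability (Bonawitz et al., 2019) and may be increased during training (Charles et al., 2021).

One may hope that a good enough first stage would be near-optimal for all cohort sizes. This is true for scalar updates, where sorting is exactly optimal (Li et al., 2022). The analogous statement also holds for $k$-median and $k$-means, where one hierarchy is within a constant of the optimum for every $k$ (Lin et al., 2010). The contribution of this work is to show that it fails for clustered sampling, and to determine by how much.

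We recall clustered sampling and the closest results in Section 2. In Section 3, we define the price of a fixed order and state its value, together with the example giving the lower bound. In Section 4, we characterize the optimal variance for cohort sizes known within a factor of two. In Section 5, we construct orders matching the lower bound, and we treat sizes that divide one another. Finally, Section 6 relates these results to FedAvg and to the original algorithms.

## 2. Related Work

### 2.1 Variance of clustered sampling

We consider $n$ clients with weights $p_i>0$ summing to one and updates $g_i\in\mathbb R^d$, not all equal. We write $|\cdot|$ for the Euclidean norm. A clustered sampling of size $m$ is a family of distributions $W_1,\dots,W_m$ on the clients with $\frac1m\sum_kW_k=p$. The server draws one client independently from each distribution and averages their updates. This average has mean $\bar g=\sum_ip_ig_i$ and mean squared error $D/m$, where

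$$D=\frac1m\sum_{k=1}^m\operatorname{Var}_{W_k}(g),\qquad \operatorname{Var}_W(g)=\mathbb E_W|g-\mathbb E_Wg|^2 .$$

For gradients, $D/m$ is the term $B_{Cl}$ in the convergence proof of Fraboni et al. We denote by $D^*(m)$ the smallest value of $D$ over all clustered samplings of size $m$.

### 2.2 Sampling along an order

The size-based algorithm of Fraboni et al. places the clients on a line and cuts it into $m$ parts of equal weight. In particle filtering, this is ordered stratified resampling (Gerber et al., 2019). Li et al. (2022) prove that the sorted order attains $D^*(m)$ for every $m$ when $d=1$. For updates in $[0,1]^d$, they show that the Hilbert curve gives $D=O(m^{-2/d})$ and that no order has a better worst-case rate.

These multivariate results compare worst cases over all updates. Here, the order is chosen with full knowledge of the updates, and is compared with the optimum for those same updates.

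### 2.3 Comparison with other hierarchies

Without a constraint on cluster sizes, the price of using one hierarchy for all numbers of clusters is constant for the classical objectives (Dasgupta and Long, 2005; Lin et al., 2010; Arutyunova and Röglin, 2022). Similarly, one routing tree is near-optimal for all concave costs in single-sink network design (Goel and Post, 2012). We are not aware of an earlier bound for clusters of equal weight, which unbiasedness imposes here.

Several of our tools are standard. Section 4 uses the filtering method of Lin and Vitter (1992) and Charikar et al. (2002), and the classical double-tree tour. The functional $K$ below is a transport version of the elastic net energy of Durbin and Willshaw (1987). Theorem 6 follows the geometric bucketing of Lin et al. (2010).

## 3. Ordered clustered sampling

We first define orders and their price in Section 3.1. We then state the main results in Section 3.2. Throughout, $c$ and $C$ denote positive absolute constants.

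### 3.1 Definition of ordered clustered sampling

An *order* is a step function $\pi:[0,1)\to\{1,\dots,n\}$ giving total length $p_i$ to client $i$. A client may occupy several intervals. For size $m$, the distribution $W_k$ is the law of $\pi(t)$ for $t$ uniform in $[\frac{k-1}m,\frac km)$. We write $D_\pi(m)$ for the resulting value of $D$. Every clustered sampling comes from some order, so the only restriction is that the same order serves several sizes.

The optimum $D^*(m)$ can be exceptionally small when groups of clients happen to weigh exact multiples of $1/m$. Such coincidences give easy lower bounds (Proposition 1), which we want to exclude. For an integer $b\ge1$, we therefore call *budget* $b$ the set of sizes $\mathcal B(b)=\{b,\dots,2b-1\}$. We denote by $\bar D_\pi(b)$ and $\bar D^*(b)$ the averages of $D_\pi$ and $D^*$ over this set. For integers $a\le b$, the *price of a fixed order* is

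$$\operatorname{Price}(a,b)=\sup_{n,d,p,g}\ \inf_\pi\ \max\left\{\frac{\bar D_\pi(a)}{\bar D^*(a)},\ \frac{\bar D_\pi(b)}{\bar D^*(b)}\right\}.$$

The denominators are positive by Theorem 3.

We analyze orders through curves. Let $X(t)=g_{\pi(t)}$, let $\|\cdot\|$ be the norm of $L^2([0,1];\mathbb R^d)$, and let $E_m$ average a function on each of the $m$ intervals. Then $D_\pi(m)=\|X-E_mX\|^2$, and $I-E_m$ is an orthogonal projection.

A *guided order* is an order together with a continuous, piecewise linear curve $\Gamma:[0,1]\to\mathbb R^d$. Its *error* is $\|X-\Gamma\|$ and its *speed* is $\|\Gamma'\|$. For a closed interval $J$ of length $h$ and any $t_0\in J$, the Cauchy–Schwarz inequality gives

$$\int_J|\Gamma-\Gamma(t_0)|^2\le h^2\int_J|\Gamma'|^2. \tag{1}$$

Hence

$$\sqrt{D_\pi(m)}\le\|X-\Gamma\|+\|\Gamma'\|/m. \tag{2}$$

For real $x\ge1$, we define

$$K(x)=\inf_{\pi,\Gamma}\big\{\|X-\Gamma\|+\|\Gamma'\|/x\big\},\qquad L(x)=xK(x).$$

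The function $K$ is nonincreasing and $L$ is nondecreasing, so both are continuous. They are positive because $K(1)^2\ge\operatorname{Var}_p(g)$ by (2). Equation (2) also gives

$$\bar D^*(b)\le K(b)^2. \tag{3}$$

Finally, let $|x|_{\mathbb Z}$ be the distance from $x$ to the nearest integer. It is subadditive, and $|x|_{\mathbb Z}\le2x(1-x)$ on $[0,1]$. The next lemma says that a fixed set rarely fills a whole number of distributions.

**Lemma 1.** *For every real $y$ and integer $b\ge1$,*

$$\frac1b\sum_{m\in\mathcal B(b)}|my|_{\mathbb Z}\ge\frac1{16}\min\{1,\ b|y|_{\mathbb Z}\}.$$

*Proof.* We may assume $0<y\le1/2$ and $b\ge2$. Let $j=\min\{\lfloor b/2\rfloor,\lfloor1/(2y)\rfloor\}$. Then $|jy|_{\mathbb Z}=jy\ge\frac14\min\{1,by\}$. The budget contains at least $b/2$ pairs $(m,m+j)$, and each satisfies $|my|_{\mathbb Z}+|(m+j)y|_{\mathbb Z}\ge jy$. Each size belongs to at most two pairs, so the average is at least $jy/4$. ∎

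### 3.2 Limits of a fixed order

**Theorem 1.** *For all integers $1\le a\le b$,*

$$c\min\{\sqrt{b/a},\ a^{4/3}\}\le\operatorname{Price}(a,b)\le C\min\{\sqrt{b/a},\ a^{4/3}\}.$$

The upper bound follows from Theorems 3, 4 and 5. The lower bound holds for structures more general than orders.

A *hierarchy* consists of an order $\pi$ and, for every $m$, a partition of $[0,1)$ into $m$ measurable *cells* of measure $1/m$. Each cell defines a distribution on the clients through $\pi$. The hierarchy is *$B$-nested* if, for all $m\le m'$, at most $Bm$ cells of the partition for $m'$ fail to lie inside a cell of the partition for $m$. Cutting an order into intervals gives a $1$-nested hierarchy. We write $D(m)$ and $\bar D(b)$ for the values attained by a hierarchy.

**Theorem 2.** *Let $d\ge2$, $1\le a\le b$ and $B\ge1$, and set*

$$\rho=\min\big\{(b/a)^{\frac{d-1}{2d-1}},\ a^{4/3}\big\}.$$

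*There are between $2b$ and $3b$ clients of equal weight, with updates in $\mathbb R^d$, such that every $B$-nested hierarchy satisfies*

$$\max\left\{\frac{\bar D(a)}{\bar D^*(a)},\ \frac{\bar D(b)}{\bar D^*(b)}\right\}\ge\frac{c\rho}{B^2}.$$

The proof is in Appendix A. The updates lie on about $\sqrt\rho$ nearly parallel rays from the origin. For a small cohort, a good cell gathers clients at the same distance from the origin, across many rays. For a large cohort, a good cell is a short piece of one ray. An order serving the small cohort must therefore change rays often. It can jump between rays or travel through the origin. Both moves are costly for the large cohort, and they give the two terms of $\rho$.

Taking $d\ge\max\{2,1+\log_2b\}$ gives $(b/a)^{(d-1)/(2d-1)}\ge\frac12\sqrt{b/a}$, which proves the lower bound of Theorem 1. In the plane, the first term is $(b/a)^{1/3}$. For a random hierarchy, one of the two ratios is large with probability at least $1/2$, so the bound also holds in expectation at one of the two budgets.

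Taking $a=\lceil b^{3/11}\rceil$ gives instances with $n=\Theta(b)$ clients on which every order loses a factor $\Omega(n^{4/11})$ at some budget. This covers the leaf order of Ward's tree or of any other linkage, as well as space-filling curves.

## 4. Ordered sampling based on a spanning tree

Section 3 showed that an order must depend on the cohort size. We now show that knowing the budget is enough.

> **Algorithm 1: Order for budget $b$**
>
> **Input:** weights $p_i$, updates $g_i$, budget $b$.
>
> 1. Let $r_i$ be the smallest radius for which the closed ball around $g_i$ has weight at least $1/(4b)$.
> 2. Scan the clients by increasing $r_i$. Make $i$ a *site* if $g_i$ is at distance more than $2r_i$ from all earlier sites.
> 3. Attach each client $i$ to its nearest site $s(i)$. Let $P_u$ be the weight attached to site $u$.
> 4. Compute a minimum spanning tree of the sites and root it.
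> 5. Let $\Gamma$ follow a depth-first tour, crossing each edge twice, each time at constant speed in time $1/(8b)$. It waits at each site $u$ for a total time $P_u-1/(4b)$, or $P_u$ at the root.
> 6. Give to the clients attached to $u$ the time spent at $u$ and on the edge to its parent.
>
> **Output:** the guided order $(\pi,\Gamma)$.

**Theorem 3.** *Algorithm 1 runs in time $O(n^2(d+\log n))$, and its output satisfies*

$$\|X-\Gamma\|+\|\Gamma'\|/b\le514\sqrt{\bar D^*(b)}.$$

*In particular, $D_\pi(m)\le C\bar D^*(b)$ for every $m\ge b$, and*

$$\bar D^*(b)\le K(b)^2\le C\,\bar D^*(b).$$

*Proof.* The running time is that of computing and sorting all distances. Two sites $u,v$ are at distance more than $2\max\{r_u,r_v\}$. The closed ball of radius $r_u$ around $u$ is thus attached to $u$, so $P_u\ge1/(4b)$ and step 5 is valid.

*Distance to the sites.* Fix $m\in\mathcal B(b)$ and an optimal clustered sampling of size $m$. Since $W_k\le mp$, the open ball of radius $r_i$ around $g_i$ has $W_k$-probability at most $1/2$. The variance is half the mean squared distance between two independent draws, so $\operatorname{Var}_{W_k}(g)\ge\frac14\mathbb E_{W_k}r^2$. As $|g_i-g_{s(i)}|\le2r_i$, we get

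$$\sum_ip_i|g_i-g_{s(i)}|^2\le4\sum_ip_ir_i^2\le16D^*(m). \tag{4}$$

Move each update to its site. By Minkowski's inequality and (4), the same sampling then has value $D'\le25D^*(m)$.

*Length of the tree.* Let $T$ be the sum of the squared edge lengths of the tree. For $\tau>0$, join two sites if their squared distance is at most $\tau$. Let $\mathcal A_\tau$ be the set of connected components, each viewed as a set of clients. Kruskal's algorithm gives $T=\int_0^\infty(\#\mathcal A_\tau-1)\,d\tau$. Two moved updates in different components have squared distance more than $\tau$. Therefore

$$mD'\ge\frac12\int_0^\infty\sum_{A\in\mathcal A_\tau}\sum_kW_k(A)\big(1-W_k(A)\big)\,d\tau\ge\frac14\int_0^\infty\sum_{A\in\mathcal A_\tau}|mp(A)|_{\mathbb Z}\,d\tau.$$

If there are at least two components, each has $|p(A)|_{\mathbb Z}\ge1/(4b)$. Averaging over $m$ with Lemma 1 gives $50b\,\bar D^*(b)\ge T/256$.

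*The tour.* By construction, $\|\Gamma'\|^2=16bT$ and $\|g_{s(\pi)}-\Gamma\|^2\le T/(4b)$. With (4), we obtain

$$\|X-\Gamma\|+\|\Gamma'\|/b\le4\sqrt{\bar D^*(b)}+4.5\sqrt{T/b}\le514\sqrt{\bar D^*(b)}.$$

The remaining claims follow from (2) and (3). ∎

## 5. Ordered sampling based on several budgets

By Theorem 3, it suffices to compare $\sqrt{D_\pi}$ with $K$. We say that a guided order is *adapted to $x$* if its error is at most $2K(x)$ and its speed is at most $2L(x)$. Such an order exists for every $x\ge1$.

Sections 5.1 and 5.2 merge a *fine* guided order $(\pi_1,\Gamma)$, with error $\beta$ and speed $\Lambda$, and a *coarse* one $(\pi_0,\Theta)$, with error $\alpha$ and speed $\Lambda_0$. In both cases, the new order is $\pi=\pi_1\circ\phi$ for a piecewise linear map $\phi$ preserving Lebesgue measure. Consequently $\|X-\Gamma\circ\phi\|=\beta$.

### 5.1 Rearranging arcs

The first construction cuts the fine order into $k$ arcs and arranges them along the coarse one.

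**Lemma 2.** *For every integer $k\ge1$, there is an order $\pi$ such that*

$$\sqrt{D_\pi(m)}\le\alpha+2\beta+\frac{2\Lambda+\Lambda_0}k+\frac{\Lambda_0}m\qquad\text{for all }m, \tag{5}$$

$$\sqrt{D_\pi(m)}\le\beta+\frac{2\Lambda}m+\sqrt{\frac km}\Big(\alpha+\beta+\frac{\Lambda_0}k\Big)\qquad\text{for }m\ge k. \tag{6}$$

*Proof.* Let $I_1,\dots,I_k$ be the consecutive closed intervals of length $1/k$. Draw a client $i$ from $p$, then draw $t$ uniformly in $\pi_1^{-1}(i)$ and $u$ uniformly in $\pi_0^{-1}(i)$. Both $t$ and $u$ are uniform on $[0,1]$, and $\mathbb E|\Gamma(t)-\Theta(u)|^2\le(\alpha+\beta)^2$.

The matrix $k\,\mathbb P(t\in I_j,u\in I_l)$ is doubly stochastic. Apply Birkhoff's theorem with the costs $\min_{I_j\times I_l}|\Gamma(t)-\Theta(u)|^2$. We obtain a permutation $j(\cdot)$ and points $t_l\in I_{j(l)}$, $u_l\in I_l$ such that

$$\frac1k\sum_l|\Gamma(t_l)-\Theta(u_l)|^2\le(\alpha+\beta)^2. \tag{7}$$

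On $I_l$, let $\phi$ move at speed $2$ from $t_l$ to the right end of $I_{j(l)}$, then to its left end, then back to $t_l$. This map preserves measure. Write $\Gamma\circ\phi=S+G$, where $S$ equals $\Gamma(t_l)$ on $I_l$. The function $G$ vanishes at the ends of every $I_l$, so it is continuous, and $\|G'\|=2\Lambda$.

By (1) and (7), $\|G\|\le2\Lambda/k$ and $\|S-\Theta\|\le\alpha+\beta+\Lambda_0/k$. Applying (2) with the curve $\Theta$ gives (5).

By Cauchy–Schwarz, $\sum_l|\Theta(u_{l+1})-\Theta(u_l)|^2\le4\Lambda_0^2/k$. With (7), the squared jumps of $S$ sum to at most $4k(\alpha+\beta+\Lambda_0/k)^2$. For $m\ge k$, each of the $m$ intervals contains at most one jump in its interior. A jump of size $J$ contributes at most $J^2/(4m)$ to $\|S-E_mS\|^2$. Since $\|G-E_mG\|\le2\Lambda/m$, this gives (6). ∎

With suitable parameters, this order serves every budget between $a$ and $b$.

**Theorem 4.** *For all integers $a\le b$, there is an order $\pi$ such that, for every $m\ge a$,*

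$$D_\pi(m)\le C\sqrt{b/a}\ K(\min\{m,b\})^2.$$

*Hence $\bar D_\pi(x)\le C\sqrt{b/a}\,\bar D^*(x)$ for all integers $x\in[a,b]$ simultaneously.*

The parameters are chosen in Appendix B. Together, The Theorems 2 and 4 show that the price of the whole range $[a,b]$ is $\Theta(\sqrt{b/a})$ whenever $a\ge b^{3/11}$.

### 5.2 Repeating passes

The second construction makes no jumps. It runs through the fine order several times, and each pass lingers on the clients of one part of the coarse order.

**Theorem 5.** *For all integers $a\le b$, there is an order $\pi$ with $D_\pi(m)\le Ca^{4/3}K(a)^2$ for $m\ge a$, and $D_\pi(m)\le Ca^{4/3}K(b)^2$ for $m\ge b$.*

*Proof.* Take the coarse order adapted to $a$ and the fine order adapted to $b$. Let $k=\lceil a^{1/3}\rceil\le a$, with $I_1,\dots,I_k$ as above. Let $\omega_l(i)$ be the fraction of $\pi_0^{-1}(i)$ lying in $I_l$, and set

$$f_l(t)=(1-k^{-2})\,\omega_l(\pi_1(t))+k^{-3}.$$

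Then $\sum_lf_l=1$ and $\int_0^1f_l=1/k$. On $I_l$, let $\phi$ sweep $[0,1]$, forward for odd $l$ and backward for even $l$, spending time $f_l(t)\,dt$ in $dt$. This map is continuous and preserves measure. Moreover,

$$\|(\Gamma\circ\phi)'\|^2=\sum_l\int_0^1\frac{|\Gamma'|^2}{f_l}\le k^4\Lambda^2.$$

By (2), $\sqrt{D_\pi(m)}\le4k^2K(b)$ for $m\ge b$.

On $I_l$, the law of $\pi$ is a mixture. It gives weight $1-k^{-2}$ to the law of $\pi_0$ on $I_l$, and weight $k^{-2}$ to $p$. Let $S$ equal $\Theta(l/k)$ on $I_l$. By (1), $\|S-\Theta\|\le\Lambda_0/k$ and

$$\|X-S\|^2\le(\alpha+\Lambda_0/k)^2+k^{-2}(\alpha+\Lambda_0)^2.$$

Applying (2) with the curve $\Theta$ gives $\sqrt{D_\pi(m)}\le C(a/k)K(a)$ for $m\ge a$. Both $k^2$ and $a/k$ are $O(a^{2/3})$. ∎

The orders of Theorems 4 and 5 may split a client over several intervals. With equal weights and $n\ge b$, they can be replaced by permutations of the clients at a constant loss (Appendix B).

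### 5.3 Cohort sizes that divide one another

The obstruction of Theorem 2 disappears when the cuts for different sizes can be aligned.

**Theorem 6.** *Let $m_1,\dots,m_J$ be sizes, each dividing the next. There is an order $\pi$ with $D_\pi(m_j)\le36\,D^*(m_j)$ for every $j$.*

*Proof.* Repeating distributions shows that $D^*$ is nonincreasing along the chain. Group the sizes by the interval $[2^t,2^{t+1})$ containing $\sqrt{D^*}$, with a separate group for the value zero. Keep the smallest size of each group. List the kept sizes as $n_1>n_2>\cdots$, and put $\varepsilon_s=\sqrt{D^*(n_s)}$.

Let $\nu_s$ be the uniform measure on the $n_s$ means of an optimal sampling of size $n_s$. Its quadratic Wasserstein distance to $\sum_ip_i\delta_{g_i}$ is at most $\varepsilon_s$, so its distance to $\nu_{s+1}$ is at most $\varepsilon_s+\varepsilon_{s+1}$. By integrality of the transportation problem, we can give each mean of level $s$ a parent of level $s+1$ so that every parent has $n_s/n_{s+1}$ children, and the root mean square distance to the parent is at most $\varepsilon_s+\varepsilon_{s+1}$.

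Lay out the distributions of level $1$ in depth-first order of this forest. Let $F_s(t)$ be the ancestor of level $s$ at position $t$. Then $\|X-F_s\|\le\varepsilon_s+2\sum_{s'<s}\varepsilon_{s'}$.

If $m$ is in the group of $n_s$, then $n_s$ divides $m$, so $E_mF_s=F_s$. For the zero group, this gives $D_\pi(m)=0$. For the group $[2^t,2^{t+1})$, it gives

$$\sqrt{D_\pi(m)}\le2^{t+1}+2\cdot2^{t+1}\le6\sqrt{D^*(m)}.\qquad∎$$

## 6. Examples

We first translate the bounds to FedAvg. Take the losses $\mathcal L_i(\theta)=\frac12|\theta-g_i|^2$, which satisfy the assumptions of Fraboni et al. After $N$ exact gradient steps with rate $\eta\in(0,1)$, client $i$ returns $\theta+\gamma(g_i-\theta)$, where $\gamma=1-(1-\eta)^N$. With a fixed clustered sampling and independent rounds,

$$\mathbb E|\theta^{t+1}-\bar g|^2=(1-\gamma)^2\,\mathbb E|\theta^t-\bar g|^2+\gamma^2D/m.$$

The error converges to $\frac{\gamma}{2-\gamma}D/m$. Theorem 2 therefore bounds the loss in the limiting error of FedAvg.

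We next explain why the price is averaged over a budget. Without averaging, two consecutive sizes already conflict.

**Proposition 1.** *For every $m\ge2$, there is an instance with $D^*(m)=0$ on which every order with $D_\pi(m)=0$ has $D_\pi(m+1)\ge\frac{m+1}3D^*(m+1)$.*

*Proof.* Take $m$ groups of weight $1/m$, with the common update $e_j$ in group $j$, for orthonormal $e_1,\dots,e_m$. For size $m+1$, use one distribution inside each group and one spread equally over the groups. This gives $(m+1)D^*(m+1)\le1-1/m$. An order with $D_\pi(m)=0$ gives one interval of length $1/m$ to each group. Hence

$$(m+1)D_\pi(m+1)=\sum_{k=0}^m2\,\frac km\Big(1-\frac km\Big)=\frac{m^2-1}{3m}.\qquad∎$$

Finally, the similarity-based algorithm of Fraboni et al. does not read the leaves of its tree in order, so Theorem 2 does not cover it as written. It cuts the tree into groups of weight at most $1/m$, starts one distribution from each of the $m$ heaviest groups, and fills them with the other groups. This step has a simpler weakness.

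**Proposition 2.** *There is an instance with $D^*(8)=0$ on which the similarity-based algorithm, with any tree, gives an aggregate with the same law as MD sampling.*

*Proof.* Take eight clients with 9 samples and update $v$, and three clients with 8 samples and update $v'\ne v$. Any two clients together weigh more than $1/8$, so all groups are singletons. The first eight clients start the distributions. Each distribution then gives $v$ probability $3/4$, as MD sampling does. In contrast, six distributions on the first type and two on the second have zero variance. ∎

Listing the clients by type and cutting this order into intervals repairs the example. Theorem 1 gives the limit of all repairs of this kind.

## 7. Discussion and conclusion

We determined, up to absolute constants, the price of serving two cohort budgets with one order of the clients. The price is polynomial, unlike for scalar updates or for clustering without size constraints. A server can avoid it by building the order for the intended budget, or by restricting cohort sizes to a doubling schedule.

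These are worst-case results for known updates, and the constants are large and unoptimized. They compare an order with the best clustered sampling. Every order remains at least as good as MD sampling in variance.

Two questions remain open. The first is the exact exponent in fixed dimension. The second is the price of serving all budgets from $1$ to $b$ at once. Theorem 2 bounds it below by $cb^{4/11}$. Theorem 4 with $a=\lceil b^{1/5}\rceil$ bounds it above by $Cb^{2/5}$, since for $x\le a$ every order satisfies $\bar D_\pi(x)\le\operatorname{Var}_p(g)\le x^2K(x)^2$.

## A. Proof of Theorem 2

Let $q=\lfloor\sqrt\rho\rfloor\ge\sqrt\rho/2$ and $\xi=1/(2000B)$. Both ratios in the theorem are at least one, so any instance works if $q<1/\xi$. We assume $q\ge1/\xi$ and set $\delta=q^{-1/(d-1)}$. The definition of $\rho$ gives

$$\delta^2\,b/a\ge q^4,\qquad a^4\ge q^6. \tag{8}$$

In particular, $b/a\ge q\ge1/\xi$ and $a\ge q$.

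### A.1 The instance

By comparing volumes, a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $\delta^{-(d-1)}=q$ points. Choose $u_1,\dots,u_q$ among them, and let $h=\lceil2b/q\rceil$. There are $n=qh\in[2b,3b]$ clients of equal weight, with updates

$$g_{j,l}=\frac lh\Big(1,\frac{u_j}a\Big),\qquad1\le j\le q,\quad1\le l\le h.$$

We call $j$ the *ray* of the client and $w=l/h$ its *height*.

Sorting by height, with the curve $\Gamma(t)=(t,0)$, gives error at most $1/h+1/a\le2/a$ and speed $1$. Going out and back along each ray in time $1/q$ gives error at most $\sqrt2/h$ and speed at most $2\sqrt2q$. By (3),

$$\bar D^*(a)\le9/a^2,\qquad\bar D^*(b)\le16q^2/b^2. \tag{9}$$

Two updates on different rays, with heights $w\ge1/4$ and $w'$, are at distance at least

$$\max\Big\{|w-w'|,\ \frac{\delta/4-|w-w'|}a\Big\}\ge\frac\delta{8a}. \tag{10}$$

### A.2 Cells for the small budget meet many rays

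Fix a $B$-nested hierarchy, and let $\tau=\xi q/(8a)\le1/32$. If $\bar D(a)>\tau^2/16$, then (9) shows that the first ratio is at least $cq^2/B^2$, and we are done. Otherwise, some $m_0\in\mathcal B(a)$ has $D(m_0)\le\tau^2/16$.

Call a cell of the partition for $m_0$ *good* if its height has variance at most $\tau^2$ and mean at least $5/8$. At most $1/16$ of the cells have height variance above $\tau^2$. By Chebyshev's inequality, any other cell that is not good has at most a fraction $64\tau^2\le1/16$ of its measure at heights $w\ge3/4$. These heights have total measure at least $1/4$. Hence at least $m_0/8\ge a/8$ cells are good.

For a good cell $U$, let $y_{U,j}$ be the measure of its part on ray $j$ with height within $2\tau$ of the mean height of $U$. These heights exceed $1/2$. Chebyshev's inequality and a count of the clients give

$$\sum_jy_{U,j}\ge\frac3{4m_0}\ge\frac3{8a},\qquad y_{U,j}\le\frac{4\tau h+1}{qh}\le\frac\xi{2a}+\frac1{2b}\le\frac\xi a. \tag{11}$$

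For $\theta\in[1/4,1/2]$, let $A_{U,j}(\theta)$ be the part of $U$ on ray $j$ with height at least $\theta$. Its measure $\ell_{U,j}(\theta)$ lies between $y_{U,j}$ and $1/m_0\le1/2$. Define

$$\Phi(m,\theta)=\sum_{U\text{ good}}\ \sum_j\big|m\,\ell_{U,j}(\theta)\big|_{\mathbb Z}.$$

Let $\bar\Phi$ be its average over $m\in\mathcal B(b)$ and uniform $\theta\in[1/4,1/2]$. By (11) and $b\ge a/\xi$, we have $\min\{1,b\,y_{U,j}\}\ge a\,y_{U,j}/\xi$. Lemma 1 now yields

$$\bar\Phi\ge\frac a8\cdot\frac1{16}\cdot\frac3{8\xi}\ge5Ba. \tag{12}$$

### A.3 Cells for the large budget must cross these sets

Fix $m\in\mathcal B(b)$, so that $m\ge m_0$. For a cell $F$ of the partition for $m$, let $W_F$ be the uniform distribution on $F$. Since $m\,\ell_{U,j}(\theta)=\sum_FW_F(A_{U,j}(\theta))$, subadditivity gives

$$\Phi(m,\theta)\le\sum_F\ \sum_{U\text{ good}}\ \sum_j\big|W_F(A_{U,j}(\theta))\big|_{\mathbb Z}.$$

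For fixed $\theta$, the sets $A_{U,j}(\theta)$ are disjoint, so each $F$ contributes at most one. The cells that do not lie inside a cell for $m_0$ thus contribute at most $Bm_0\le2Ba$ in total. A cell lying inside a cell that is not good contributes zero.

Now let $F$ lie inside a good cell. Draw two independent updates $Y,Y'$ from $F$, with heights $w,w'$. As $|x|_{\mathbb Z}\le2x(1-x)$ on $[0,1]$, the contribution of $F$ is at most

$$2\,\mathbb P(w\ge\theta\text{ and the rays differ})+2\,\mathbb P(w'<\theta\le w).$$

By (10), its average over $\theta$ is at most

$$\frac{128a^2}{\delta^2}\,\mathbb E|Y-Y'|^2+8\,\mathbb E\big[\,|Y-Y'|\,\mathbf 1_{\{w'<1/2\}}\big].$$

Summing over these cells, we have

$$\sum_F\mathbb E|Y-Y'|^2\le2mD(m),\qquad\sum_F\mathbb P(w'<1/2)\le64\tau^2m.$$

The second bound is Chebyshev's inequality in the good cells. We apply Cauchy–Schwarz, use $m<2b$, and average over $m$ with Jensen's inequality. This gives

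$$\bar\Phi\le2Ba+\frac{512a^2b}{\delta^2}\,\bar D(b)+182\,b\tau\sqrt{\bar D(b)}.$$

By (12), one of the last two terms is at least $a$. Using $\tau\le q/a$ and then (8), we conclude that

$$\bar D(b)\ge\min\Big\{\frac{\delta^2}{512\,ab},\ \frac{a^4}{182^2\,b^2q^2}\Big\}\ge\frac{q^4}{182^2\,b^2}.$$

By (9), the second ratio is at least $cq^2$. ∎

## B. Proof of Theorem 4

### B.1 Choice of the parameters

Let $\sigma=(b/a)^{1/4}$ and $x_1=a\sigma^3$, and take the fine order adapted to $x_1$. Let $z$ be the smallest real number $x\ge a$ with $\sigma L(x)\ge L(x_1)$. Since $K$ is nonincreasing, $z\le a\sigma^2$. For $m\in[a,b]$, we have

$$\beta\le2K(x_1)\le2\sigma K(m),\qquad\text{and}\qquad\Lambda/m\le2\sigma K(m)\ \text{ if }m\ge z. \tag{13}$$

We must show that $\sqrt{D_\pi(m)}\le C\sigma K(\min\{m,b\})$. If $z=a$, the fine order itself satisfies this by (2) and (13).

Otherwise, continuity gives $\sigma L(z)=L(x_1)$. Take the coarse order adapted to $x_0=\sqrt{az}$, and apply Lemma 2 with $k=\lceil z\rceil\le b$. We have $z/x_0=x_0/a\le\sigma$. Each of $\alpha$, $\beta$ and $\Lambda_0/k$ is at most $2K(x_0)$.

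*Case $a\le m<k$.* Here $m\le z$, and the monotonicity of $K$ and $L$ gives

$$K(x_0)\le\sigma K(z)\le\sigma K(m),\qquad\frac\Lambda k\le2\sigma K(z)\le2\sigma K(m),\qquad\frac{\Lambda_0}m\le\frac{2\sigma L(a)}m\le2\sigma K(m).$$

Every term of (5) is therefore at most $C\sigma K(m)$.

*Case $k\le m\le b$.* The first two terms of (6) are bounded by (13). Since $k\le2z$, the last term is at most a constant times

$$\sqrt{\frac zm}\,K(x_0)=\frac{L(x_0)}{\sqrt{am}}\le\frac{L(z)}{\sqrt{am}}.$$

Put $v=m/(a\sigma^2)\le\sigma^2$. We have $L(m)\ge L(z)$ and

$$L(m)\ge\min\{1,m/x_1\}\,L(x_1)=\min\{\sigma,v\}\,L(z).$$

Using the first inequality if $v\le1$ and the second otherwise, we get $L(m)\ge\sqrt v\,L(z)$. Hence $L(z)/\sqrt{am}\le\sigma K(m)$.

*Case $m>b$.* The right side of (6) is nonincreasing in $m$, so the bound at $m=b$ applies.

The last claim of the theorem follows from Theorem 3, because $K(\min\{m,b\})\le K(x)$ for $x\in[a,b]$ and $m\in\mathcal B(x)$. ∎

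### B.2 From orders to permutations

Suppose that $p_i=1/n$ and $n\ge b$. The length given by $\pi$ to client $i$ in the $l$-th interval of length $1/n$, multiplied by $n$, defines a doubly stochastic matrix. By Birkhoff's theorem, there is a permutation $\tilde\pi$ of the clients with $\|\tilde X-E_nX\|\le\|X-E_nX\|$, where $\tilde X=g_{\tilde\pi}$. Therefore, for every $m$,

$$\sqrt{D_{\tilde\pi}(m)}\le\sqrt{D_\pi(m)}+2\sqrt{D_\pi(n)}.$$

In Theorems 4 and 5, $D_\pi(n)$ satisfies the bound involving $K(b)$, which is the smallest of the stated bounds. Both theorems thus hold for $\tilde\pi$, with their constants multiplied by nine.
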